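# Tight Query Bounds for Reconstructing Sparse Graphs from Connected Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a hidden $n$-vertex graph from queries that return the connected components of an induced subgraph. Harviainen and Parviainen showed that $O(\Delta^2\log n)$ randomized queries suffice for maximum degree $\Delta$, and $O(d^2\log^2 n)$ for degeneracy $d$. They left open the gaps to their lower bounds $\Omega(\Delta^2)$ and $\Omega(d^2)$. We close both gaps when the parameter is fixed, and in a wide range starting at polylogarithmic values. The optimal number of queries is $\Theta(\log\log n)$ for fixed $\Delta\ge2$ and $\Theta(\Delta^2)$ for $\Delta\ge\log^2 n$. It is $\Theta(\log n)$ for fixed $d$ and $\Theta(d^2\log n)$ for $\log n\le d\le n^{1-\varepsilon}$. Randomization is essential: the deterministic complexity is $\Theta(\log n)$ for fixed $\Delta\geq 2$ and $\Theta(\log^2 n)$ for fixed $d\geq 6$. Our algorithms adapt a two-stage method developed for experiment design in cyclic causal models.

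## 1 Introduction

Many networks can be examined only by disabling some nodes and observing which of the others still interact. In a faithful Markov network, for instance, conditioning on a set of variables splits the rest into independent groups, which are the components of the remaining graph. Harviainen and Parviainen (2026) modeled such access by the *connected components (CC) oracle*. Given a vertex set $Q$, it returns the components of $G[Q]$. They bounded the number of queries needed to recover $G$ and asked whether the gaps between their bounds can be tightened. None of their adaptive lower bounds grows with $n$ when the graph parameter is fixed.

The obstacle is that a component reveals little about the edges inside it. Feedback creates the same obstacle in causal discovery, where a strongly connected component hides its edges. Mokhtarian, Salehkaleybar, Ghassami, and Kiyavash (2023) overcame it by learning a coarse structure first and then designing experiments around that structure. Their *colored separating systems* distinguish only the colors of a known supergraph, so their size depends on the number of colors rather than on $n$. Their *lifted separating systems* let one experiment examine all components at once. We carry these two ideas over to the CC oracle and obtain the following results.

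- **Bounded degree.** We give a randomized algorithm with $O(\Delta^2\log\log n)$ queries, and $O(\Delta^2)$ queries when $\Delta\ge\log^2n$ (Theorem 10). We prove the lower bound $\Omega(\Delta^2(1+\log\log n/\log\Delta))$ (Corollary 4).
- **Bounded degeneracy.** We give randomized algorithms with $O(d^2\log n+d\log^2n)$ and $O(d^9\log n)$ queries (Theorems 13 and 16). We prove the lower bound $\Omega(d^2\log(2n/d))$ (Theorem 5). Planar graphs, in particular, need $\Theta(\log n)$ queries.
- **Deterministic algorithms.** We prove the lower bounds $\Omega(\Delta^2\log n/\log\Delta)$ and $\Omega(d^2\log^2n/\log^2d)$ (Theorem 2).

| Setting | Harviainen and Parviainen | Tight bounds obtained here |
|---|---|---|
| Degree, randomized | $\Omega(\Delta^2)$, $O(\Delta^2\log n)$ | $\Theta(\log\log n)$ for fixed $\Delta\ge2$; $\Theta(\Delta^2)$ for $\Delta\ge\log^2n$ |
| Degree, deterministic | $\Omega(\Delta^2)$, $O(\Delta^3\log(n/\Delta))$ | $\Theta(\log n)$ for fixed $\Delta\ge2$ |
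| Degeneracy, randomized | $\Omega(d^2)$, $O(d^2\log^2n)$ | $\Theta(\log n)$ for fixed $d$; $\Theta(d^2\log n)$ for $\log n\le d\le n^{1-\varepsilon}$ |
| Degeneracy, deterministic | $\Omega(d^2)$, $O(d^3\log n\log(n/d))$ | $\Theta(\log^2n)$ for fixed $d\ge6$ |

*Table 1: Number of adaptive CC queries. Here $\varepsilon>0$ is any constant. The last row combines our lower bound with the earlier upper bound.*

Section 2 states the problem, and Section 3 illustrates its difficulties. Section 4 proves the lower bounds. Sections 5 and 6 present the algorithms. Section 7 reviews related work, and Section 8 lists the parameter ranges that remain open.

## 2 Preliminaries and Problem Description

### 2.1 Preliminary Graph Definitions

Graphs are simple and undirected. Logarithms are binary, $[m]=\{1,\dots,m\}$, and $n$ exceeds a suitable absolute constant.

A graph has *degeneracy* at most $d$ if its vertices can be ordered so that each has at most $d$ later neighbors. Every $s$-vertex subgraph of such a graph has at most $ds$ edges. We write $\mathrm{Deg}(n,\Delta)$ for the graphs on $V=[n]$ with maximum degree at most $\Delta$, and $\mathrm{Dgn}(n,d)$ for those with degeneracy at most $d$. Throughout, $2\le\Delta<n$ and $1\le d<n$.

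The number of subsets of $[m]$ with at most $k$ elements is at most

$$\binom{m+k}{k}\le\big(e(1+m/k)\big)^k. \tag{1}$$

### 2.2 Problem Description

A *query* is a set $Q\subseteq V$, and its answer is the partition of $Q$ into the components of $G[Q]$. A vertex is *isolated in $Q$* if it forms a component by itself. An algorithm knows the class $\mathcal C$ containing $G$ and chooses its queries adaptively. Only queries are counted.

Let $\mathsf{Det}(\mathcal C)$ be the least worst-case number of queries with which a deterministic algorithm identifies every $G\in\mathcal C$. Define $\mathsf{Rand}(\mathcal C)$ in the same way for randomized algorithms that succeed on each $G\in\mathcal C$ with probability at least $2/3$. Our algorithms succeed with probability at least $1-1/n$. By averaging, a lower bound on $\mathsf{Rand}$ follows from one for deterministic algorithms on a random input.

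## 3 Challenges of Reconstruction from Components

### 3.1 Components Hide Their Edges

**Example 1 (Clique).** Delete a uniformly random edge from a clique on $\Delta+1$ vertices, and leave all other vertices isolated. The deletion affects a query only if the query meets the clique in exactly the two ends of that edge. A deterministic algorithm with $q$ queries is therefore correct for at most $q+1$ choices. This gives the known randomized bounds $\Omega(\Delta^2)$ and $\Omega(d^2)$.

**Example 2 (Path).** An adversary builds a Hamilton path from one end and keeps a set $Z$ of unplaced vertices. On query $Q$, it appends the smaller of $Z\cap Q$ and $Z\setminus Q$ to the path and keeps the other as $Z$. Every query so far contains $Z$ or avoids it. Hence the answers do not depend on the order in which $Z$ is finally appended. The path is undetermined while $|Z|\ge3$, so $\mathsf{Det}(\mathrm{Deg}(n,2))=\Omega(\log n)$.

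### 3.2 Sampling Does Not Break Up Sparse Graphs

A sparse random sample of a bounded-degree graph has small components, and its answer is very informative. A single vertex of high degree can prevent this.

**Example 3 (Star).** If $G$ is a spanning star with a random center, each query has at most two possible answers. Thus $\mathsf{Rand}(\mathrm{Dgn}(n,1))=\Omega(\log n)$.

## 4 Lower Bounds on the Number of Queries

### 4.1 Deterministic Algorithms

The next lemma gives an adversary that keeps half of the vertices connected in every query.

**Lemma 1.** *Let $r,t\ge1$ be integers, let $q=\lfloor r^2t/8\rfloor$, and let $W$ be a set of $s\ge(2r)^{12t}$ vertices. An adversary can answer $q$ adaptive queries on $W$ so that afterwards the following exist:*

- *a graph $F$ on $W$ with maximum degree at most $3r+3$ that agrees with all answers;*
- *a set $Y\subseteq W$ with $|Y|\ge s/2$ such that, for each query $Q$, the set $Q\cap Y$ lies in one component of $F[Q]$.*

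**Proof.** Put $M=(2r)^{2t}$. Then $q\le M$ and $s\ge16M^4$. By (1), the set $[q]$ has at most $M$ subsets of size at most $t$.

Initially $F$ consists of at most $2s/r$ disjoint cliques of size at most $r$ covering $W$. Every vertex starts *alive*, with an empty *record*. A *bucket* is the set of alive vertices with a given record. To *seal* a set is to add a path through its vertices to $F$. The $i$-th query $Q_i$ is handled as follows.

1. In each initial clique that has an alive vertex in $Q_i$, choose one such vertex as its *representative*. Add $i$ to the record of every representative. Each bucket now consists of one or two *pieces*, namely its representatives and its other vertices. A piece is *small* if it has fewer than $4M^2$ vertices, and *large* otherwise.
2. Add an edge, called a *link*, between the two pieces of every split bucket. Order the pieces consisting of representatives, and add a link between consecutive ones. In a large piece, always use an endpoint that has no link yet.
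3. Seal every piece that is small or has a record of size $t$. The vertices of small pieces die. In the other sealed pieces, records are reset to empty, and any vertex sealed for the $r$-th time dies.
4. Answer with the components of the current $F[Q_i]$, after merging those that contain a vertex that was alive when $Q_i$ arrived.

Step 2 is possible because at most $3qM<4M^2$ link endpoints are ever created. After the last query, seal all buckets and let $Y$ be the set of alive vertices.

*Degrees.* A vertex is sealed at most $r$ times. It receives at most one link in large pieces and at most three in a small piece. Its degree is at most $(r-1)+2r+4=3r+3$.

*Size of $Y$.* At most $qM\cdot4M^2\le s/4$ vertices die in small pieces. Every other dead vertex was a representative $rt$ times. Representatives are chosen at most $2sq/r\le srt/4$ times in total, so at most $s/4$ vertices die in this way.

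*Consistency.* Every piece with a nonempty record induces a connected subgraph of the final $F$. This follows by backward induction: such a piece is either sealed or becomes, at the next query, one piece or two linked pieces with nonempty records.

The pieces of representatives for $Q_i$ lie in $Q_i$ and are linked together. Every other alive vertex of $Q_i$ is adjacent to a representative. Hence the vertices merged in step 4 are connected in the final $F[Q_i]$. Edges added later have both ends alive, so they merge no further components. This proves consistency and the property of $Y$. ∎

**Theorem 2.** *We have $\mathsf{Det}(\mathrm{Deg}(n,\Delta))=\Omega(\Delta^2\log n/\log\Delta)$. For $d\ge6$, we have $\mathsf{Det}(\mathrm{Dgn}(n,d))=\Omega(d^2\log^2n/\log^2d)$.*

**Proof.** *Degree.* Example 2 covers $\Delta\le6$. Otherwise put $r=\lfloor(\Delta-4)/3\rfloor$ and $t=\lfloor\log n/(12\log(2r))\rfloor$. If $t<8$, then $\log n/\log\Delta=O(1)$ and Example 1 applies.

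If $t\ge8$, apply Lemma 1 to $V$. Since $|Y|>3r+4$, two vertices of $Y$ are nonadjacent in $F$. Joining them changes no answer and keeps the maximum degree at most $\Delta$. Hence $\lfloor r^2t/8\rfloor$ queries do not suffice.

*Degeneracy.* Put $r=\lfloor(d-3)/3\rfloor$ and $t=\lfloor\log n/(24\log(2r))\rfloor$. As before, we may assume $t\ge8$. Set $W_1=V$. While $|W_j|\ge\sqrt n$, use Lemma 1 on $W_j$ for the next $\lfloor r^2t/8\rfloor$ queries. To answer $Q$, take the lemma's answer to $Q\cap W_j$, add the rest of $Q$ as singletons, and merge along the edges of $F_1[Q],\dots,F_{j-1}[Q]$.

This round produces $F_j$ and $Y_j$. Let $W_{j+1}\subseteq Y_j$ be independent in $F_j$, with $|W_{j+1}|\ge|W_j|/(2d+2)$. There are $\Omega(\log n/\log d)$ rounds.

All edges added after round $j$ lie inside $Y_j$, so $\bigcup_jF_j$ agrees with every answer. A vertex of $W_j\setminus W_{j+1}$ has neighbors in $W_j$ only through $F_j$. Thus the union has degeneracy at most $d$. The last set $W_j$ is independent and has at least $\sqrt n/(2d+2)\ge2$ vertices. Adding an edge inside it preserves both the answers and the degeneracy bound. ∎

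### 4.2 Randomized Algorithms

Among many independent small instances, a randomized algorithm is likely to meet a worst case.

**Lemma 3.** *For $s=\lfloor\sqrt{\log n}\rfloor>\Delta$, we have $\mathsf{Rand}(\mathrm{Deg}(n,\Delta))\ge\mathsf{Det}(\mathrm{Deg}(s,\Delta))$.*

**Proof.** For a nonempty class $\mathcal A$, let $v_q(\mathcal A)$ be the largest number of its graphs that a deterministic $q$-query algorithm identifies. Then $v_0(\mathcal A)=1$ and

$$v_q(\mathcal A)=\max_Q\sum_\alpha v_{q-1}(\mathcal A_{Q,\alpha}),$$

where $\mathcal A_{Q,\alpha}$ ranges over the nonempty subclasses with a common answer to $Q$.

Consider classes on disjoint vertex sets, and let $\prod_i\mathcal A_i$ be the class of disjoint unions. A query and its answer both split into one part for each $i$. Induction on $q$ therefore gives $v_q(\prod_i\mathcal A_i)=\prod_iv_q(\mathcal A_i)$.

Let $M=|\mathrm{Deg}(s,\Delta)|\le2^{s^2/2}\le\sqrt n$. Take $\lfloor n/s\rfloor$ independent uniform graphs from this class, and pad with isolated vertices. If $q<\mathsf{Det}(\mathrm{Deg}(s,\Delta))$, the success probability is at most $(1-1/M)^{\lfloor n/s\rfloor}<2/3$. ∎

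Combining Lemma 3 with Theorem 2, and using Example 1 when $s\le\Delta$, gives the following.

**Corollary 4.** $\mathsf{Rand}(\mathrm{Deg}(n,\Delta))=\Omega\big(\Delta^2(1+\log\log n/\log\Delta)\big)$.

For degeneracy we use many cliques. Each hides about $d^2\log(n/d)$ bits and, on average, reveals $O(1)$ bits per query.

**Theorem 5.** $\mathsf{Rand}(\mathrm{Dgn}(n,d))=\Omega(d^2\log(2n/d))$.

**Proof.** Example 3 covers $d\le13$. Otherwise put $r=\lfloor(d-10)/4\rfloor$, $g=\lfloor(n/(2r))^{1/4}\rfloor$, and $N=g^4$. If $g<4$, Example 1 applies, so assume $g\ge4$.

*The distribution.* Take disjoint cliques $U_1,\dots,U_N,W_1,\dots,W_g$, each with vertices numbered $1,\dots,r$. Leave the other vertices isolated. For each $(i,a,b)\in[N]\times[r]^2$, independently draw a nonempty set $X_{iab}\subseteq[g]$ with probability proportional to $g^{-2|X_{iab}|}$. Join vertex $a$ of $U_i$ to vertex $b$ of $W_j$ exactly when $j\in X_{iab}$. Each value of $X_{iab}$ has probability at most $1/g$, so each graph has probability at most $g^{-Nr^2}$.

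We have $\Pr(|X_{iab}|=k+1)\le g^{-k}$, and hence $\mathbb E\,g^{(|X_{iab}|-1)/2}\le2$. By Markov's inequality,

$$\Pr\Big(\sum_b(|X_{iab}|-1)\ge2r+12\Big)\le2^rg^{-r-6}.$$

Take a union bound over the $rg^4$ pairs $(i,a)$. With probability at least $15/16$, every vertex of every $U_i$ has degree at most $4r+10\le d$, and then $G$ has degeneracy at most $d$. It therefore suffices to consider a deterministic $q$-query algorithm that succeeds with probability at least $5/8$ on this distribution.

*A stronger oracle.* On query $Q$, start with the partition of $[g]$ into singletons. For $i=1,\dots,N$, report the set $Z_i$ of current blocks that contain some $j$ for which $G[Q]$ has an edge between $U_i$ and $W_j$. Then merge these blocks. The reports determine the answer to $Q$. Moreover, $|Z_i|\ge2$ holds for at most $g$ indices $i$.

Condition on all reports preceding $Z_i$, including those for earlier queries. They say that certain edges are absent and that certain sets of pairs contain an edge. Call a pair between some $U_{i'}$ and some $W_j$ *open* if it has not been declared absent. Adding a missing open pair to a consistent graph gives another consistent graph, whose probability is $g^{-2}$ times as large.

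If the open pairs in $Q$ at $U_i$ lead to at most one block, then $Z_i$ has entropy at most one bit. Otherwise, for each block $z$, fix such an open pair leading to a different block. Adding this pair maps graphs with $Z_i=\{z\}$ to graphs with $|Z_i|=2$. Each image has at most two preimages. Hence $\Pr(|Z_i|=1)\le2g^2\Pr(|Z_i|\ge2)$, and

$$H(Z_i)\le1+g\Pr(Z_i\ne\varnothing)\le1+3g^3\Pr(|Z_i|\ge2).$$

The final bound holds in both cases. By the chain rule, each query contributes entropy at most $N+3g^4=4N$.

*Counting transcripts.* The whole transcript has entropy at most $4Nq$. By Markov's inequality, transcripts of probability below $2^{-16Nq}$ have total probability at most $1/4$. There are at most $2^{16Nq}$ other transcripts, and each yields one output. Thus

$$5/8\le1/4+2^{16Nq}g^{-Nr^2},$$

which gives $q=\Omega(r^2\log g)$. ∎

## 5 Bounded-degree Reconstruction

The first stage finds a sparse supergraph $H$ of $G$. The second stage colors $H$ and removes its false edges.

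### 5.1 Stage 1: A Sparse Supergraph

**Proposition 6.** *Let $G\in\mathrm{Deg}(n,\Delta)$. With $O(\Delta^2)$ queries one finds a supergraph $H$ of $G$ whose maximum degree is $O(\Delta+\log^2n)$ with probability at least $1-1/n$.*

**Proof.** Put $g=\max(1,\lfloor\Delta/\log n\rfloor)$, $h=\lceil12\Delta/g\rceil$, and $\chi=32h$. Then $gh=O(\Delta)$ and $h=O(\log n)$.

Assign the vertices independently and uniformly to groups $V_1,\dots,V_g$. For each $i\le j$, independently color $V_i\cup V_j$ uniformly with $\chi$ colors. Query each color class and each union of two classes. This takes $O(g^2\chi^2)=O(\Delta^2)$ queries. Join two vertices in $H$ if they share a component in some answer. Every pair is queried together at least once, so $H\supseteq G$.

Except with probability $n^{-10}$, every $G[V_i\cup V_j]$ has maximum degree at most $h$. This is trivial if $g=1$. Otherwise each degree has mean at most $h/6$, so by the Chernoff bound it exceeds $h$ with probability at most $2^{-h}\le n^{-12}$. Fix groups with this property.

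Let $u\in V_i$. In the query on $V_i\cup V_j$ formed by color $a$ and the color of $u$, let $K_{ja}$ be the size of the component of $u$. At most $(4h)^{k-1}$ connected $k$-sets contain $u$, because there are at most $4^{k-1}$ rooted plane trees on $k$ vertices and each has at most $h^{k-1}$ embeddings. Therefore

$$\Pr(K_{ja}\ge k)\le(4h)^{k-1}(2/\chi)^{k-1}=4^{1-k},$$

and so $\mathbb E\,2^{K_{ja}}\le4$.

By convexity, $Y_j=\chi^{-1}\sum_aK_{ja}$ also satisfies $\mathbb E\,2^{Y_j}\le4$. The $Y_j$ are independent, so $\sum_jY_j\le2g+3\log n$ except with probability $n^{-3}$. The degree of $u$ in $H$ is at most $\chi\sum_jY_j=O(\Delta+\log^2n)$. A union bound over $u$ finishes the proof. ∎

### 5.2 Stage 2: Colored Separating System

**Definition 1 (Colored separating system).** Let $1\le f\le D$. An *$(m,D,f)$-separating system* is a family of subsets of the color set $[m]$ with the following property. For every color $a$ and all disjoint $T,F\subseteq[m]\setminus\{a\}$ with $|T|\le D$ and $|F|=f$, some member contains $a$, avoids $T$, and meets $F$.

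**Proposition 7.** *There is an $(m,D,f)$-separating system with $O\big((D^3/f)\log(2+m/D)\big)$ members.*

**Proof.** Include each color independently with probability $p=1/(2D)$. The resulting set serves a given triple $(a,T,F)$ with probability at least $p\cdot\frac12\cdot\frac{fp}{2}=f/(16D^2)$. By (1), there are at most $(e(1+m/D))^{3D}$ triples. A union bound shows that the stated number of independent sets serves all of them with positive probability. ∎

**Lemma 8.** *Suppose a supergraph $H$ of $G\in\mathrm{Deg}(n,\Delta)$ with maximum degree $B$ is known, and put $m=\min(n,B^2+1)$. Then $O(\Delta^2\log(2+m/\Delta))$ deterministic queries yield a supergraph with maximum degree less than $2\Delta$.*

**Proof.** Greedily color $V$ with $m$ colors so that vertices at distance at most two in $H$ receive different colors. For each member $S$ of an $(m,\Delta,\Delta)$-separating system, query the set $Q$ of vertices with colors in $S$. Whenever $u$ is isolated in $Q$, delete all edges of $H$ between $u$ and $Q$. No edge of $G$ is deleted.

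Suppose $u$ retains $\Delta$ false neighbors. These vertices, the true neighbors of $u$, and $u$ itself all have distinct colors. Hence some query contains $u$, none of its true neighbors, and one of these false neighbors. That false edge was deleted, a contradiction. ∎

**Lemma 9.** *Given a supergraph $H$ with maximum degree $B$, at most $2B^2$ queries identify $G$.*

**Proof.** Greedily partition $E(H)$ into at most $2B^2$ induced matchings, and query the vertex set of each. A matching edge belongs to $G$ exactly when its ends share a component. ∎

**Theorem 10.** *We have $\mathsf{Rand}(\mathrm{Deg}(n,\Delta))=O(\Delta^2\log\log n)$, and this improves to $O(\Delta^2)$ when $\Delta\ge\log^2n$. Moreover, $\mathsf{Det}(\mathrm{Deg}(n,\Delta))=O(\Delta^2\log(2n/\Delta))$.*

**Proof.** Apply Proposition 6, and stop if its degree bound fails. If $\Delta\ge\log^2n$, then $B=O(\Delta)$ and Lemma 9 suffices. Otherwise $B=O(\log^2n)$, and we apply Lemma 8 followed by Lemma 9. For the deterministic bound, apply these two lemmas to the complete graph. ∎

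## 6 Bounded-degeneracy Reconstruction

Here the coarse structure is an ordering of the vertices.

**Definition 2 (Stack).** A *stack* is a sequence $A_1,A_2,\dots$ of disjoint, possibly empty, independent sets, called *layers*. Their vertices are *settled*, and the other vertices form the *pool*. For a settled vertex $u$, let $N^+(u)$ be the set of its neighbors in later layers or in the pool.

We build a stack with an empty pool and $|N^+(u)|=O(d)$ for all $u$, and then learn all the sets $N^+(u)$ simultaneously. Sections 6.1 and 6.2 do this optimally for large $d$, and Section 6.3 for fixed $d$.

### 6.1 Stage 1: Building the Layers

In Sections 6.1 and 6.2, let $D=32d$.

**Lemma 11.** *With $O(d\log^2n)$ queries, and except with probability $O(n^{-2})$, one finds a stack with an empty pool and $|N^+(u)|\le D$ for all $u$. It has $Db$ layers, where $b=O(\log n)$ is a power of two.*

**Proof.** We run $b$ phases. Let $P$ be the pool at the start of a phase. A *sample* contains each vertex of $P$ independently with probability $1/(16d)$.

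Query $D$ samples. The $j$-th tentative layer consists of the vertices first isolated in the $j$-th sample. For each tentative layer $A$, query $A\cup Z$ for $O(\log n)$ fresh samples $Z$. Keep $u\in A$ if it is isolated in at least a third of these queries, and leave it in the pool otherwise.

Let $x$ be the degree of $u$ in $G[P]$. The isolation probability in this test is $(1-1/(16d))^x$. It is at least $1/2$ if $x\le8d$ and at most $e^{-2}$ if $x>D$. By Hoeffding's inequality, the test keeps a vertex of the first kind and rejects one of the second kind, each with error at most $n^{-4}$.

At least $3/4$ of $P$ has $x\le8d$. Each such vertex is isolated in a given sample with probability at least $1/D$, so it enters a tentative layer with probability at least $1/2$. The expected pool size thus shrinks by a factor of at most $2/3$ per phase. Markov's inequality and a union bound over the tests prove the claim. ∎

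### 6.2 Stage 2: Lifted Separating System

To examine many layers in one query, we must omit the vertices that connect those layers. Suppose each vertex $u$ has a *list* $L(u)$ of indices of later layers, which includes every later layer containing a neighbor of $u$.

**Definition 3 (Lift).** The *lift* of a set $S$ of layer indices consists of the vertices $u$ in the layers of $S$ that satisfy $L(u)\cap S=\varnothing$.

Every lift is an independent set. We compute short lists by lifting separating systems whose colors are layers.

**Lemma 12.** *Given the stack of Lemma 11, $O(d^2\log n)$ queries produce lists with $|L(u)|\le4D$.*

**Proof.** At level $j$, divide the layers into consecutive groups of $2^jD$, and put $f_j=\lceil D/j^2\rceil$ for $j\geq1$. We maintain lists that are valid within each group. Call an entry of $L(u)$ *false* if its layer contains no neighbor of $u$. At level $j$, the number of false entries will be at most

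$$D+\sum_{i=1}^j(f_i-1)\le3D.$$

There are at most $D$ true entries. At level $0$, let $L(u)$ consist of all later layers in the group of $u$.

A group at level $j\ge1$ has an earlier and a later half. Take a $(2^jD,4D,f_j)$-separating system on its layers. For each member $S$, query the lift of $S$ within the earlier half, together with all vertices of the later-half layers in $S$. Since the lift is independent, one of its vertices $u$ is isolated exactly when those later-half layers contain no neighbor of $u$. In that case, mark those layers as cleared for $u$. Afterwards, append to $L(u)$ every later-half layer not cleared for $u$.

Suppose a set $F$ of $f_j$ false entries was appended. Let $T$ consist of the old list of $u$ and the later-half layers containing its neighbors. Then $|T|\le4D$. Some member of the system contains the layer of $u$, avoids $T$, and meets $F$. Its query cleared an element of $F$, a contradiction.

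By Proposition 7, the total number of queries is $\sum_{j\ge1}(b/2^j)\,O(D^2j^3)=O(D^2b)$. ∎

**Theorem 13.** $\mathsf{Rand}(\mathrm{Dgn}(n,d))=O(d^2\log n+d\log^2n)$.

**Proof.** Apply Lemmas 11 and 12, and then repeat the following $O(D^2\log n)$ times. Put each layer in $S$ with probability $1/(16D)$ and each vertex in $Z$ with probability $1/(2D)$, all independently. Query the lift of $S$ together with $\{v\in Z:L(v)\cap S=\varnothing\}$. Output the pairs that were never in different components of an answer.

No edge is lost. Let $u,v$ be nonadjacent, with the layer of $u$ no later than that of $v$. The layer of $u$ is in neither list. Hence, with probability at least $1/(128D^2)$, both of the following hold:

- $S$ contains the layer of $u$ and avoids $L(u)\cup L(v)$;
- $Z$ contains $v$ and avoids $N^+(u)$.

Then $u$ and $v$ are both queried. The earlier neighbors of $u$ are omitted because their lists meet $S$. Its later neighbors lie neither in $Z$ nor in a layer of $S$. So $u$ is isolated, and the pair is discarded. A union bound over all pairs completes the proof. ∎

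### 6.3 Repairing the Layers When the Degeneracy Is Small

The term $d\log^2n$ pays for testing each layer separately. We remove it by retesting all layers together and undoing wrong placements as they are discovered. From now on, $D=4d$. Write $u\to v$ if $u$ and $v$ are adjacent settled vertices and $v$ is in a later layer.

**Definition 4 (Labeling).** A *labeling* gives every settled vertex $u$ a color $c(u)$ and a set of colors $L(u)$, such that $u\to v$ implies

$$c(u)\ne c(v),\qquad c(v)\in L(u),\qquad c(u)\notin L(v).$$

A labeling remains valid when vertices return to the pool.

**Lemma 14.** *Given a labeling with $\chi$ colors and a set $Z\subseteq V$, each of the following can be determined with $\chi$ queries:*

*(a) all settled $u$ with $N^+(u)\cap Z\ne\varnothing$;*

*(b) all settled $v$ such that $u\to v$ for some $u\in Z$.*

**Proof.** (a) For each color $a$, query its color class, the pool vertices of $Z$, and the settled $v\in Z$ with $a\notin L(v)$. By Definition 4, the queried neighbors of a vertex $u$ of color $a$ are exactly $N^+(u)\cap Z$.

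(b) For each color $a$, query its color class and the settled $u\in Z$ with $a\in L(u)$. The queried neighbors of a vertex $v$ of color $a$ are exactly the $u\in Z$ with $u\to v$. ∎

Fix a prime $p=O(D^2)$ with $p>2(D+D^2)$, and put $\chi=p^2$. Let $C(u)=\{c(v):u\to v\}$. The next lemma simulates the color reduction of Linial (1992).

**Lemma 15.** *Suppose a labeling has at most $\chi+1$ colors and $|C(u)|\le D$ for every settled $u$. Then $O(\chi^2)$ queries yield a labeling with at most $\chi$ colors.*

**Proof.** Apply Lemma 14(a) to each color class to learn all sets $C(u)$. Apply it to each set $\{v:a\in C(v)\}$ to learn

$$C^*(u)=C(u)\cup\bigcup_{v:\,u\to v}C(v).$$

This set has at most $D+D^2$ colors and does not contain $c(u)$.

Assign to the colors distinct polynomials $f_a$ of degree at most two over $\mathbb F_p$. Any two of them agree in at most two points. Hence there is a point $y$ with $f_{c(u)}(y)\ne f_a(y)$ for all $a\in C^*(u)$. Give $u$ the new color $c'(u)=(y,f_{c(u)}(y))$. Then $c'(u)\ne c'(v)$ whenever $u\to v$, and $c'(u)\ne c'(w)$ whenever $u\to v\to w$.

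Finally, use the old labeling and Lemma 14(a) to learn $L'(u)=\{c'(v):u\to v\}$. The pair $(c',L')$ is a labeling. ∎

**Algorithm 1 (Building a stack with repairs).** Start with the pool $V$. In round $t=1,\dots,T$, where $T=\lceil64D\ln n\rceil$, do the following.

1. **Place.** Call a vertex *barred* if it was evicted in round $t-1$ from one of $A_1,\dots,A_{t-2}$. Sample each unbarred pool vertex independently with probability $1/(2D)$ and query the sample. Let $A_t$ be its isolated vertices. Use Lemma 14(a) to find the settled neighbors of $A_t$, and add a fresh color to their lists. Settle $A_t$ with this color and empty lists.
2. **Test.** Flag every settled $u$ with $|C(u)|>D$. Then repeat the following $\lceil6\log(4D)\rceil$ times. Give all vertices independent uniform tags from $[(D+1)^2]$, and flag every settled $u$ for which $N^+(u)$ carries more than $D$ distinct tags. Both checks use Lemma 14(a).
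3. **Evict.** Perform two *eviction steps*. In each, let $Z$ be the set of flagged vertices. Using Lemma 14(b), flag every $v\notin Z$ such that $u\to v$ for some $u\in Z$. Then unflag $Z$ and return it to the pool.
4. **Recolor.** Apply Lemma 15.

Lemma 15 applies in step 4 because every vertex with $|C(u)|>D$ has been evicted. A round takes $O(\chi^2)=O(d^8)$ queries.

**Theorem 16.** $\mathsf{Rand}(\mathrm{Dgn}(n,d))=O(d^9\log n)$.

**Proof.** We show that Algorithm 1 ends with an empty pool and $|N^+(u)|\le D$ for all $u$, except with probability $O(n^{-3})$. Different placements of the same vertex are treated separately. Let $x(u)$ be the size of $N^+(u)$ at placement. Call the placement *light* if $x(u)\le D$ and *heavy* otherwise.

*Effect of evictions.* While $u$ is settled, $N^+(u)$ never shrinks. It grows only when an earlier neighbor is evicted. In that event, $u$ is either evicted simultaneously or flagged and evicted in the next eviction step. The new members of $N^+(u)$ are still in the pool at that step, since they are barred if a new round has begun. This has two consequences:

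- evicting $u$ flags at most $x(u)$ vertices;
- a light placement can first be flagged only by the eviction of an earlier neighbor.

Any $D+1$ vertices receive distinct tags with probability at least $1/2$. So a heavy vertex placed in round $i$ is still settled at the start of round $i+a$ with conditional probability at most $\delta^a$, where $\delta=(4D)^{-6}$.

*Counting evictions.* Let $P_t$ be the pool at the start of round $t$, and put $p_t=\mathbb E|P_t|$. Let $e_t$ be the expected number of evictions in round $t$, excluding those of heavy vertices of $A_t$. Set $p_i=e_i=0$ for $i\le0$.

Trace an eviction counted by $e_t$ backward until a heavy placement is first reached. This gives a chain $u_0\to\dots\to u_k$, possibly with $k=0$, whose members are evicted in consecutive eviction steps. Only $u_0$ is heavy. Suppose $u_0$ was placed in round $i$ and evicted in round $i+a$. Then $a\ge1$, since otherwise $u_0$ would lie in the last layer, flag nothing, and be excluded from $e_t$.

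The layer index of $u_k$ is at least $i+k$. There are two eviction steps per round, so

$$i+k\le t\le i+a+\lceil k/2\rceil.$$

Thus $k\le2a+1$ and $t\le i+3a$. The number of such chains starting at $u_0$ is at most

$$1+x(u_0)(1+D+\dots+D^{2a})\le x(u_0)D^{3a}.$$

Since $A_i$ is independent, $\sum_{u\in A_i}x(u)\le|E(G[P_i])|\le d|P_i|$. Therefore

$$e_t\le\sum_{a\ge1}\ \sum_{i=t-3a}^{t-1}d\,D^{3a}\delta^a\,p_i. \tag{2}$$

*Decay of the pool.* At least half of $P_t$ has degree at most $D$ in $G[P_t]$. Each such vertex, unless barred, is placed with probability at least $1/(4D)$. The expected number of barred vertices is at most $e_{t-1}$. Hence

$$p_{t+1}\le\Big(1-\frac1{8D}\Big)p_t+e_{t-1}+e_t. \tag{3}$$

Put $\rho=1-1/(16D)$. We prove $p_t\le n\rho^{t-1}$ by induction. If this holds for all indices below $t$, then (2), together with $\rho\ge1/2$ and $3ad\le D^a$, gives

$$e_t\le n\rho^{t-1}\sum_{a\ge1}(8D^4\delta)^a\le\frac{n\rho^{t-1}}{64D}.$$

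It follows that $e_{t-1}+e_t\le n\rho^{t-1}/(16D)$. Now (3) carries the bound from $p_t$ to $p_{t+1}$.

*Termination.* Any vertex flagged after round $T$ would be counted by $e_{T+1}$ if one more round were run. So the expected number of pool, flagged, and heavy vertices at the end is at most

$$p_{T+1}+e_{T+1}+\sum_{i\le T}\delta^{T+1-i}p_i\le3n\rho^T\le3n^{-3}.$$

If there are none, then the pool is empty and $|N^+(u)|=x(u)\le D$ for every $u$.

*Recovering the edges.* Apply Lemma 14(a) to $O(D\log n)$ random sets $Z$, each containing every vertex independently with probability $1/(2D)$. If $v\notin N^+(u)$, a given $Z$ contains $v$ and avoids $N^+(u)$ with probability at least $1/(4D)$. This outcome certifies that $v\notin N^+(u)$. By a union bound, all sets $N^+(u)$ are determined except with probability $n^{-2}$, and they determine $G$. The total number of queries is $O(d^8T)=O(d^9\log n)$. ∎

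## 7 Related Work

**Reconstruction from induced subgraphs.** The closest work is that of Harviainen and Parviainen (2026), whose bounds appear in Table 1. The only result of theirs that we use is the deterministic $O(d^3\log n\log(n/d))$ upper bound for degeneracy $d$. They also give an $O(k^2\log n)$ randomized algorithm for treewidth $k$, which already colors a learned supergraph and handles separate components in parallel. Their degree algorithms follow Konrad, O'Sullivan, and Traistaru (2025), who studied maximal independent set queries. For those queries, Michel and Scott (2024) proved a randomized lower bound of $\Omega(\Delta^2\log(n/\Delta)/\log\Delta)$. Theorem 10 shows that the CC oracle needs exponentially fewer queries for fixed $\Delta$. Black et al. (2025) treated the weaker oracle that only counts components.

**Experiment design.** Our overall plan comes from Mokhtarian et al. (2023), whose approach Xu and Zhang (2025) extended to graphs with latent confounders. Our separating systems and lifts play the roles of theirs but have different definitions. Hu, Li, and Vetta (2014) obtained a $\Theta(\log\log n)$ randomized bound for the different task of orienting an acyclic causal graph.

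**Group testing.** Definition 1 is a variant of the selectors of De Bonis, Gąsieniec, and Vaccaro (2005). Lemmas 8 and 9 follow their pattern of producing a short candidate list and then checking it. The count of short records in Lemma 1 resembles the count of small subsets in Füredi's (1996) bound for cover-free families.

**Distributed algorithms.** Proposition 6 is a shattering argument in the sense of Beck (1991) and Barenboim et al. (2016). Lemma 3 is a query analogue of a theorem of Chang, Kopelowitz, and Pettie (2019). Its proof is a decision-tree product argument of the kind given by Nisan, Rudich, and Saks (1999). Barenboim and Elkin (2010) combined low-degree peeling with Linial's color reduction. In our setting, the communication between neighbors must itself be built from queries, and errors in the peeling must be repaired.

## 8 Conclusion and Future Work

We determined how the number of CC queries depends on $n$ for graphs of fixed degree and of fixed degeneracy. We also found the optimal joint dependence on $n$ and the parameter when $\Delta\ge\log^2n$ or $\log n\le d\le n^{1-\varepsilon}$. The following cases are not settled.

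- For unbounded $\Delta<\log^2n$, our randomized bounds differ by a factor of $O(\log\Delta)$. Our deterministic degree bounds differ by at most the same factor for all $\Delta$.
- For unbounded $d<\log n$, our randomized bounds differ by a factor of $O(\min\{d^7,(\log n)/d\})$. A gap also remains for $d=n^{1-o(1)}$.
- For deterministic algorithms, we have not determined the dependence on $d$, or the smallest $d$ that forces $\Omega(\log^2n)$ queries.
- For treewidth $k$, Example 3 shows that the known dependence on $n$ is optimal when $k$ is fixed. We do not know whether $k^2$ and $\log n$ must multiply.
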